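# Compatible properties of primal-dual search directions for semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd compared twenty primal-dual search directions for semidefinite programming and found that only the Nesterov-Todd direction has all of his main properties. We consider instead all directions that are given by a linear equation depending only on the iterate and the barrier parameter, that extend the linear programming direction, and that are orthogonally invariant. For matrices of order $n\ge2$, we determine which combinations of seven further properties occur in this class. Exactly three combinations are maximal.

The first is attained by the Nesterov-Todd direction and by no other. The second is attained by the Alizadeh-Haeberly-Overton direction. For the third we construct two new primal-dual symmetric directions. Their Schur complement matrices are symmetric positive definite at every interior iterate, and their linear systems have nonsingular limits at every nondegenerate, strictly complementary solution. For one of them we also prove the $O(\sqrt n\ln(1/\epsilon))$ iteration bound for feasible short-step path-following.

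**Key words:** semidefinite programming, search direction, scale invariance, Newton's method.

**AMS Subject classification:** 90C22, 90C51.

## 1 Introduction

We study search directions for the semidefinite programming (SDP) problem

$$(SDP)\qquad \min_X\ C\bullet X,\qquad A_i\bullet X=b_i\ \ (i=1,\dots,m),\qquad X\succeq0,$$

and its dual

$$(SDD)\qquad \max_{y,S}\ b^Ty,\qquad \sum_{i=1}^m y_iA_i+S=C,\qquad S\succeq0 .$$

All these matrices belong to the space $\mathbb S$ of real symmetric matrices of order $n\ge2$. The $A_i$ are linearly independent, and $P\bullet Q:=\mathrm{Trace}(P^TQ)$.

Primal-dual interior-point methods linearize the equation $XS=\nu I$. In linear programming (LP) there is one standard way to do so, while in SDP there are many. Todd [16] tested twenty directions against a list of desirable properties. He showed that, of these twenty, the Nesterov-Todd (NT) direction [13, 14] is the only one that extends LP, predicts the duality gap, is always well-defined, is scale-invariant, and is primal-dual symmetric.

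He also pointed to two advantages of the Alizadeh-Haeberly-Overton (AHO) direction [2]. It is the Newton step for a system that is smooth across the boundary of the cone, and its coefficient matrix is nonsingular at a nondegenerate, strictly complementary solution. His numerical tests suggested that none of the other nineteen directions has the second feature. On the other hand, the AHO direction need not exist at every interior iterate; sufficient conditions for existence are given in [10, 15, 20].

A comparison of finitely many directions cannot tell us whether these trade-offs are necessary. Here we decide the question for seven properties, over all directions that extend LP and are invariant under orthogonal scalings (Theorem 2.1). Four pairs of properties are incompatible, and every combination avoiding these pairs occurs. The NT direction remains unique in this larger class. However, being always well-defined does not conflict with being nonsingular at the solution. We construct directions that have both properties, together with all the main properties of the NT direction except invariance under non-orthogonal scalings.

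The closest earlier constructions are those of Gu [5] and Toh [17], which belong to the Monteiro-Zhang (MZ) family [11]. Toh obtains a symmetric Schur complement together with a Jacobian whose condition number stays bounded along the central path, assuming nondegeneracy and strict complementarity. Our limit is taken along arbitrary interior sequences, and it gives a quadratic error bound with no centrality assumption. We show that no everywhere well-defined member of the MZ or Monteiro-Tsuchiya (MT) [9] families satisfies such a bound.

Two other approaches combine existence of the step with good behavior at the solution, but they lie outside our class. The smoothing directions of Chen and Tseng [4] and Kanzow and Nagel [6] do not reduce to the primal-dual direction of LP. The Gauss-Newton direction of Kruk et al. [7] solves an overdetermined system. Symmetry and scale invariance for general cones were studied by Tunçel [18], and self-adjoint positive definite operators taking $S$ to $X$ were studied in [12, 19]. Our directions are built from operators of this kind.

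Section 2 defines the properties and states the main theorem. Section 3 introduces the new directions, and Section 4 establishes their properties. Section 5 contains the uniqueness and impossibility results and completes the proof. Section 6 records what is left undecided.

## 2 Search directions and preliminaries

Let $d:=n(n+1)/2$ and $\mathcal AX:=(A_i\bullet X)_{i=1}^m$. Matrix norms are Frobenius norms unless marked otherwise, and $\mathcal I$ is the identity operator on $\mathbb S$. We write

$$U\circ Y:=\tfrac12(UY+YU),\qquad \mathcal L_UY:=U\circ Y .$$

The operator $\mathcal L_U$ is self-adjoint. If $U\succ0$, it is positive definite and

$$\mathcal L_U^{-1}Y=2\int_0^\infty e^{-tU}Ye^{-tU}\,dt.\tag{1}$$

*Scaling* by a nonsingular $P$ means applying the map $(X,S)\mapsto(PXP^T,P^{-T}SP^{-1})$ to both iterates and steps. It preserves inner products between primal and dual matrices. Every positive definite pair can be scaled to a pair $(V,V)$ with $V$ diagonal: first scale by $W^{-1/2}$, where $W\succ0$ satisfies $WSW=X$, and then by an orthogonal matrix.

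Convergence of subspaces means convergence of their orthogonal projectors. We use repeatedly that the kernel of a surjective linear map depends smoothly on the map.

As in [16], the step at $(X,y,S)$ solves

$$\mathcal A\Delta X=b-\mathcal AX,\qquad \mathcal A^*\Delta y+\Delta S=C-\mathcal A^*y-S,\qquad \mathcal E\Delta X+\mathcal F\Delta S=R,\tag{2}$$

where $\mathcal E$, $\mathcal F$ and $R$ depend only on $(X,S,\nu)$, and $[\mathcal E\ \ \mathcal F]$ is surjective. Only the solution set of the last equation matters. We therefore define a *direction* to be any assignment of a $d$-dimensional affine subspace $\mathcal D(X,S,\nu)\subset\mathbb S\times\mathbb S$ to each $X,S\succ0$ and $\nu>0$. No continuity is assumed. The linear subspace parallel to $\mathcal D$ is denoted by $\mathcal T(X,S,\nu)$.

For example, the AHO direction is given by

$$S\circ\Delta X+X\circ\Delta S=\nu I-X\circ S,\tag{3}$$

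and the NT direction by $\Delta X+W\Delta SW=\nu S^{-1}-X$.

A pair $X_*,S_*\succeq0$ is *strictly complementary* if $X_*S_*=0$ and $X_*+S_*\succ0$. In a suitable orthonormal basis we then have

$$X_*=\mathrm{diag}(X_1,0),\qquad S_*=\mathrm{diag}(0,S_2),\qquad X_1,S_2\succ0.\tag{4}$$

We call $\mathcal A$ *nondegenerate* at this pair if no nonzero $Y$ in the range of $\mathcal A^*$ has $X_*Y=0$, and no nonzero $Y$ in the kernel of $\mathcal A$ has $S_*Y=0$. These are the primal and dual nondegeneracy conditions of [1].

The following properties are precise versions of those discussed in [16, Section 6].

- **(ELP) Extends LP.** If $X$ and $S$ are diagonal, $\mathcal D$ contains all diagonal solutions of $S\Delta X+X\Delta S=\nu I-XS$.
- **(PSI), (QSI) Scale invariance.** Scaling by $P$ maps $\mathcal D(X,S,\nu)$ onto $\mathcal D(PXP^T,P^{-T}SP^{-1},\nu)$. For (PSI) this is required for all nonsingular $P$, and for (QSI) only for orthogonal $P$.
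- **(PDG) Predicts the duality gap.** On $\mathcal D$ we have $S\bullet\Delta X+X\bullet\Delta S=\nu n-X\bullet S$.
- **(WDD) Well-defined direction.** System (2) is nonsingular for all $X,S\succ0$, all $\nu>0$ and all surjective $\mathcal A$.
- **(SYM) Symmetric Schur complement.** Any two elements of $\mathcal T$ satisfy $\Delta X\bullet\Delta S'=\Delta X'\bullet\Delta S$. When $\mathcal E$ is nonsingular, this says that $\mathcal E^{-1}\mathcal F$ is self-adjoint, so that $\mathcal A\mathcal E^{-1}\mathcal F\mathcal A^*$ is always symmetric.
- **(PDS) Primal-dual symmetry.** $(\Delta X,\Delta S)\in\mathcal D(X,S,\nu)$ iff $(\Delta S,\Delta X)\in\mathcal D(S,X,\nu)$.
- **(NAS) Nonsingular at the solution.** For every strictly complementary pair, $\mathcal T(X,S,\nu)$ has a limit as $(X,S,\nu)\to(X_*,S_*,0)$. Moreover, if $[\mathcal E\ \ \mathcal F]$ has this limit as its kernel, then (2) is nonsingular for every surjective $\mathcal A$ that is nondegenerate at the pair.
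- **(SNS) Strong Newton system.** For each $\nu>0$ there is an $\mathbb S$-valued $C^2$ map $\Theta_\nu$, defined on an open set containing all positive semidefinite pairs, such that $\mathcal D(X,S,\nu)$ is the solution set of $\Theta_\nu'(X,S)(\Delta X,\Delta S)=-\Theta_\nu(X,S)$.

In (SNS), a perturbation of the right-hand side that depends only on $\nu$ can be absorbed into $\Theta_\nu$. We do not allow further perturbations depending on the iterate.

We call a direction *basic* if it has (ELP) and (QSI). Seventeen of the twenty directions in [16] are basic.

**Theorem 2.1** *Let $n\ge2$. Some basic direction has all the properties in a given subset of the seven listed below iff that subset is contained in one row of the table.*

| Attained by | PDG | PDS | WDD | SYM | PSI | NAS | SNS |
|---|---|---|---|---|---|---|---|
| NT | ✓ | ✓ | ✓ | ✓ | ✓ | | |
| AHO | ✓ | ✓ | | | | ✓ | ✓ |
| L and LC (Section 3) | ✓ | ✓ | ✓ | ✓ | | ✓ | |

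*Moreover:*

*(a) The NT direction is the only direction with (ELP), (WDD), (PSI) and (PDS).*

*(b) The AHO direction is the only basic direction that has (SNS) with real-analytic maps $\Theta_\nu$ and satisfies $\mathcal T(tX,tS,\nu)=\mathcal T(X,S,\nu)$ for all $t>0$.*

We need three lemmas. The first is essentially in [15, 16], and the second is due to Alizadeh, Haeberly, and Overton [2]. We include their short proofs.

**Lemma 2.1** *Property (WDD) holds iff the quadratic form $\Delta X\bullet\Delta S$ is definite on every $\mathcal T(X,S,\nu)$.*

**Proof:** The square system (2) is singular iff $\mathcal T$ contains a nonzero pair with $\mathcal A\Delta X=0$ and $\Delta S$ in the range of $\mathcal A^*$. Such a pair has $\Delta X\bullet\Delta S=0$.

Conversely, suppose a nonzero pair in $\mathcal T$ has $\Delta X\bullet\Delta S=0$. Take $m=1$, with $A_1:=\Delta S$ if $\Delta S\ne0$, and otherwise with any nonzero $A_1$ orthogonal to $\Delta X$. Then (2) is singular. Finally, a real quadratic form has no nontrivial zero iff it is definite. $\square$

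**Lemma 2.2** *At a strictly complementary pair where $\mathcal A$ is nondegenerate, system (2) with last equation (3) is nonsingular. Hence the AHO direction has (NAS).*

**Proof:** In the basis of (4), the homogeneous form of (3) reads

$$\Delta S_{11}=0,\qquad\Delta X_{22}=0,\qquad\Delta X_{12}S_2+X_1\Delta S_{12}=0.$$

These are $d$ independent equations. A solution of the homogeneous system (2) satisfies

$$0=\Delta X\bullet\Delta S=-2\|X_1^{1/2}\Delta S_{12}S_2^{-1/2}\|^2,$$

so both off-diagonal blocks vanish. Then $S_*\Delta X=0$ and $X_*\Delta S=0$, and nondegeneracy gives $\Delta X=\Delta S=0$. $\square$

Let $E:=e_1e_2^T+e_2e_1^T$. Let $\Pi$ be the orthogonal projector of $\mathbb S$ onto the multiples of $E$, acting componentwise on pairs. Define

$$\mathcal T_{12}:=\{(\xi,\zeta)\in\mathbb R^2:(\xi E,\zeta E)\in\mathcal T\}.$$

**Lemma 2.3** *For a basic direction:*

*(a) $\mathcal T(\alpha I,\alpha I,\nu)=\{(Y,-Y):Y\in\mathbb S\}$ for all $\alpha,\nu>0$.*

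*(b) If $X$ and $S$ are diagonal, then $\Pi\mathcal T\subset\mathcal T$. Consequently, if $\mathcal T$ converges along a sequence of diagonal pairs, then $\mathcal T_{12}$ converges to the corresponding subspace for the limit.*

**Proof:** (a) By (ELP), $\mathcal T$ contains $(Y,-Y)$ for diagonal $Y$, and by (QSI) it does so for all $Y$. The dimensions agree.

(b) We have

$$\Pi Y=2^{-n}\sum_D D_{11}D_{22}\,DYD,\tag{5}$$

where $D$ ranges over the diagonal matrices with diagonal entries $\pm1$. Scaling by such a $D$ fixes $(X,S)$, so it preserves $\mathcal T$. Thus $\Pi\mathcal T\subset\mathcal T$. Since $\Pi$ is self-adjoint, it commutes with the projector onto $\mathcal T$, and the product of the two projectors represents $\mathcal T_{12}$. $\square$

## 3 Two new search directions

We begin with a scaling that turns every strictly complementary pair into a pair of complementary projectors. If $X,S\succeq0$ and $X+S\succ0$, then $X^3+S$ and $S^3+X$ are positive definite. Let $M=M(X,S)$ be the unique positive definite solution of

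$$M(S^3+X)M=X^3+S.\tag{6}$$

Thus $M$ is the geometric mean [3] of $X^3+S$ and $(S^3+X)^{-1}$. It is real-analytic wherever these two matrices are positive definite. Hats denote scaling by $M^{-1/2}$:

$$\hat X:=M^{-1/2}XM^{-1/2},\qquad\hat S:=M^{1/2}SM^{1/2},$$

and similarly for $\Delta\hat X$ and $\Delta\hat S$. Put

$$U:=\hat X+\hat S,\qquad H:=\mathcal L_U^{-1}\hat X,\qquad\mathcal J:=\mathcal L_U^{-1}\mathcal L_{\hat X},\qquad R:=\mathcal L_U^{-1}(\nu I-\hat X\circ\hat S).$$

Note that $H$ is a matrix, while $\mathcal J$ is an operator.

For an operator $\mathcal K$ on $\mathbb S$, consider the equation

$$(\mathcal I-\mathcal K)\Delta\hat X+\mathcal K\Delta\hat S=R.\tag{7}$$

Its solutions are the pairs

$$(R,R)+(\mathcal KY,\ \mathcal KY-Y),\qquad Y\in\mathbb S,\tag{8}$$

so (7) always defines a direction. (The use of $Y=\Delta\hat X-\Delta\hat S$ as a parameter is Minty's device from the theory of monotone operators.)

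With $\mathcal K=\mathcal J$, equation (7) is the AHO equation at $(\hat X,\hat S)$. We replace $\mathcal J$ by a self-adjoint operator that lies strictly between $0$ and $\mathcal I$ and still maps $U$ to $\hat X$.

**L.** The Lyapunov direction is given by $\mathcal K=\mathcal L_H$, that is, by

$$(I-H)\circ\Delta\hat X+H\circ\Delta\hat S=R.$$

Its coefficients are real-analytic near every pair $X,S\succeq0$ with $X+S\succ0$.

The matrices $M$, $H$ and $R$ require a fixed number of eigenvalue decompositions. We show below that $0\prec H\prec I$. If $H=Q\,\mathrm{diag}(h)\,Q^T$ and $P:=M^{1/2}Q$, then in the original variables $\mathcal E^{-1}\mathcal FY=P\bar YP^T$, where

$$\bar Y_{ij}=\frac{h_i+h_j}{2-h_i-h_j}\,(P^TYP)_{ij}.$$

Hence the Schur complement matrix can be formed in $O((m+n)mn^2)$ operations, as for the standard directions.

**LC.** This variant modifies the L direction near the central path. Let $\mu:=X\bullet S/n$, let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $XS$, and define

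$$\eta:=\max_i\big|\sqrt{\lambda_i/\mu}-1\big|,\qquad\chi:=\min\{1,\max\{0,2-10\eta\}\}.$$

Thus $\chi=1$ for $\eta\le1/10$ and $\chi=0$ for $\eta\ge1/5$. The LC direction is given by

$$\mathcal K=(1-\chi)\mathcal L_H+\chi\bar{\mathcal J},\qquad\bar{\mathcal J}:=\tfrac12(\mathcal J+\mathcal J^*).\tag{9}$$

Setting $\chi\equiv0$ in (9) recovers the L direction, so we can treat the two together.

## 4 Properties of the new directions

We first examine $\bar{\mathcal J}$ near the central path. Choose $P$ so that $P\hat XP^T=P^{-T}\hat SP^{-1}=\sqrt\mu\,V$ with $V$ diagonal. Then $\|V-I\|_2=\eta$. To a pair $(\Delta\hat X,\Delta\hat S)$ we associate

$$D_x:=\frac{P\Delta\hat XP^T}{\sqrt\mu},\qquad D_s:=\frac{P^{-T}\Delta\hat SP^{-1}}{\sqrt\mu},\qquad D_\pm:=D_x\pm D_s,$$

and $L:=D_x(V-I)+(V-I)D_s$. We also put $G:=(\nu/\mu)I-V^2$. Then

$$\|D_+\|^2-\|D_-\|^2=\frac4\mu\,\Delta\hat X\bullet\Delta\hat S,\qquad\|L\|\le\eta\big(\|D_+\|^2+\|D_-\|^2\big)^{1/2}.\tag{10}$$

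Part (a) of the next lemma rests on a comparison of symmetric and skew-symmetric parts that goes back to Monteiro and Zanjácomo [10] and Monteiro [8].

**Lemma 4.1** *Suppose $\eta\le1/5$.*

*(a) Every solution of (7) with $\mathcal K=\mathcal J$ satisfies*

$$\|D_+-G\|\le\sqrt2\,\eta\big(\|D_+\|^2+\|D_-\|^2\big)^{1/2}.$$

*For the homogeneous equation the same holds with $G$ replaced by $0$.*

*(b) Every solution of the homogeneous equation with $\mathcal K=\bar{\mathcal J}$ satisfies*

$$\|D_+\|\le\frac{2\eta}{1-2\eta}\|D_-\|.$$

*(c) $0\prec\bar{\mathcal J}\prec\mathcal I$.*

**Proof:** (a) The equation says that $\Delta\hat X\hat S+\hat X\Delta\hat S+\hat X\hat S-\nu I$ is skew-symmetric. This matrix is similar to $\mu K$, where $K:=D_+-G+L$. Hence

$$\|\mathrm{sym}\,K\|^2-\|\mathrm{skew}\,K\|^2=\mathrm{Trace}(K^2)\le0.$$

Since $\mathrm{skew}\,K=\mathrm{skew}\,L$, we obtain

$$\|D_+-G\|\le\|\mathrm{skew}\,L\|+\|\mathrm{sym}\,L\|\le\sqrt2\,\|L\|.$$

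Now use (10). The homogeneous case is identical.

(b) By (a), the pairs $z:=(\mathcal JY,\mathcal JY-Y)$ satisfy $(1-2\eta^2)\|D_+\|^2\le2\eta^2\|D_-\|^2$. As they form a $d$-dimensional subspace, they make up the graph $D_+=\mathcal BD_-$ of an operator $\mathcal B$ on $\mathbb S$ with operator norm at most $2\eta$.

Now let $z':=(\mathcal J^*Y',\mathcal J^*Y'-Y')$, with associated matrices $D_\pm'$. For every $z$ as above,

$$\frac\mu2\,(D_-\bullet D_+'-D_+\bullet D_-')=\Delta\hat X\bullet\Delta\hat S'-\Delta\hat X'\bullet\Delta\hat S=-\mathcal JY\bullet Y'+\mathcal J^*Y'\bullet Y=0.$$

Therefore $D_+'=\mathcal B^*D_-'$.

By (8), a homogeneous solution for $\bar{\mathcal J}$ has the form $(z+z')/2$ with $Y'=Y$. Let $\rho:=\|D_-\|+\|D_-'\|$, so that $\|D_+\pm D_+'\|\le2\eta\rho$. The two components of $z-z'$ are equal, so (10) gives

$$\|D_--D_-'\|\le\|D_+-D_+'\|\le2\eta\rho.$$

Hence

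$$\rho\le\|D_-+D_-'\|+\|D_--D_-'\|\le\|D_-+D_-'\|+2\eta\rho.$$

Combining this with $\|D_++D_+'\|\le2\eta\rho$ proves (b).

(c) The constant in (b) is at most $2/3$. By (8) and (10), $\bar{\mathcal J}Y\bullet(\bar{\mathcal J}Y-Y)<0$ for all $Y\ne0$. Every eigenvalue of the self-adjoint operator $\bar{\mathcal J}$ therefore lies in $(0,1)$. $\square$

**Properties at interior iterates.** These follow from the fact that $\mathcal K$ splits $U$ into $\hat X$ and $\hat S$.

**Proposition 4.1** *The L and LC directions have (ELP), (QSI), (PDG), (WDD), (SYM) and (PDS). Their Schur complement matrices are symmetric positive definite.*

**Proof:** We claim that, for both directions,

$$\mathcal K=\mathcal K^*,\qquad0\prec\mathcal K\prec\mathcal I,\qquad\mathcal KU=\hat X.\tag{11}$$

By (1), both $H$ and $I-H=\mathcal L_U^{-1}\hat S$ are positive definite, so $0\prec\mathcal L_H\prec\mathcal I$. Lemma 4.1(c) gives the same bounds for $\bar{\mathcal J}$ whenever $\chi>0$. Moreover,

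$$\mathcal L_HU=\mathcal L_UH=\hat X,\qquad\mathcal JU=\mathcal L_U^{-1}(U\circ\hat X)=\hat X,\qquad\mathcal J^*U=\mathcal L_{\hat X}I=\hat X.$$

This proves (11).

By (8), two elements of $\mathcal T$ satisfy

$$\Delta X\bullet\Delta S'=-Y\bullet\mathcal K(\mathcal I-\mathcal K)Y'.$$

This bilinear form is symmetric and negative definite, which gives (SYM) and (WDD). In the scaled variables $\mathcal E^{-1}\mathcal F=(\mathcal I-\mathcal K)^{-1}\mathcal K$ is self-adjoint and positive definite, and hence so is the Schur complement matrix.

Taking the inner product of (7) with $U$ gives

$$\hat S\bullet\Delta\hat X+\hat X\bullet\Delta\hat S=U\bullet R=I\bullet(\nu I-\hat X\circ\hat S)=\nu n-X\bullet S,$$

which is (PDG).

If $X$ and $S$ are diagonal, so are $M$, $U$ and $H$. Each of $\mathcal L_H$, $\mathcal J$ and $\mathcal J^*$ then acts on diagonal matrices as multiplication by $U^{-1}\hat X$. For diagonal steps, (7) is therefore the LP equation multiplied by $U^{-1}$. This gives (ELP).

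Every step of the construction commutes with orthogonal similarity, which gives (QSI).

Finally, interchanging $X$ and $S$ replaces $M$ by $M^{-1}$, by (6). It therefore interchanges $\hat X$ and $\hat S$, leaves $U$, $R$ and $\chi$ unchanged, and replaces $\mathcal K$ by $\mathcal I-\mathcal K$. This gives (PDS). $\square$

**Behavior at the solution.** Here the choice (6) of the scaling matters.

**Proposition 4.2** *The L and LC directions have (NAS). Moreover, let $z_*=(X_*,y_*,S_*)$ be a strictly complementary optimal solution at which $\mathcal A$ is nondegenerate. There is a constant $\kappa$ such that, for all $z=(X,y,S)$ sufficiently near $z_*$ with $X,S\succ0$, and all $\nu\ge0$, the step $\Delta z$ satisfies*

$$\|z+\Delta z-z_*\|\le\kappa\big(\|z-z_*\|^2+\nu\big).\tag{12}$$

**Proof:** At the pair (4), equation (6) gives $M=\mathrm{diag}(X_1,S_2^{-1})$. Hence $\hat X=\mathrm{diag}(I,0)$, $\hat S=\mathrm{diag}(0,I)$ and $U=I$. The operators $\mathcal L_H$, $\mathcal J$ and $\mathcal J^*$ are analytic near this pair, and at the pair they all equal $\mathcal L_{\hat X}$. Whatever the value of $\chi\in[0,1]$, it follows that

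$$\mathcal K-\mathcal J=O(\|(X-X_*,S-S_*)\|).\tag{13}$$

The coefficients of (7) thus converge to those of the AHO equation for the problem scaled by $M(X_*,S_*)^{-1/2}$. Scaling preserves nondegeneracy, so Lemma 2.2 gives (NAS). It also shows that the coefficient matrix of (2) has a uniformly bounded inverse near $z_*$.

It remains to compute the residual of $z_*-z$ in (2). The first two equations hold exactly. Let $(Z_x,Z_s)$ be $(X-X_*,S-S_*)$ scaled by $M(X,S)^{-1/2}$. Since $X_*S_*=0$, we have $(\hat X-Z_x)(\hat S-Z_s)=0$, and so

$$R=\mathcal L_U^{-1}(\nu I+Z_x\circ Z_s)-(\mathcal I-\mathcal J)Z_x-\mathcal JZ_s.$$

The residual of $(-Z_x,-Z_s)$ in (7) is therefore

$$(\mathcal K-\mathcal J)(Z_x-Z_s)-\mathcal L_U^{-1}(\nu I+Z_x\circ Z_s).$$

By (13) this is $O(\|z-z_*\|^2+\nu)$, which proves (12). $\square$

Estimate (12) requires neither feasibility nor centrality. It concerns the full step, which need not stay inside the cone.

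**Short-step path-following.** When $XS=\mu I$ we have $\eta=0$ and $\bar{\mathcal J}=\mathcal J$. Lemma 4.1(a) then reduces the LC equation to $D_+=G$, which is the NT equation. Thus LC agrees with the standard directions on the central path. Near the path, the usual short-step argument applies.

**Proposition 4.3** *Let $(X,y,S)$ be strictly feasible with $\sum_i(\lambda_i/\mu-1)^2\le(1/20)^2$. Put $\sigma:=1-1/(20\sqrt n)$ and $\nu:=\sigma\mu$. The full LC step gives a strictly feasible point that satisfies the same inequality and has duality gap $\sigma X\bullet S$. Hence $\lceil20\sqrt n\ln(1/\epsilon)\rceil$ such steps reduce the gap to at most $\epsilon$ times its initial value.*

**Proof:** We have $\eta\le1/20$, so $\mathcal K=\bar{\mathcal J}$. Since $\mathrm{Trace}(I-V^2)=0$,

$$\|G\|^2=n(1-\sigma)^2+\|I-V^2\|^2\le2/400.$$

The pair $(R,R)$ solves (7) for both $\mathcal J$ and $\bar{\mathcal J}$. Let $D_\pm^0$ be its associated matrices. By (10), $\|D_-^0\|\le\|D_+^0\|$. Lemma 4.1(a) then gives $\|D_+^0-G\|\le\|D_+^0\|/10$, so that

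$$\|D_+^0\|\le\tfrac{10}9\|G\|,\qquad\|D_+^0-G\|\le\tfrac19\|G\|.$$

The actual step has $\Delta X\bullet\Delta S=0$, so $\|D_-\|=\|D_+\|$. Applying Lemma 4.1(b) to the difference of the two solutions gives

$$\|D_+-D_+^0\|\le\tfrac19\big(\|D_+\|+\|D_+^0\|\big).$$

It follows that $\|D_+\|\le\frac{25}{18}\|G\|<0.1$ and $\|D_+-G\|\le\frac7{18}\|G\|$. Since $\|D_x\|^2+\|D_s\|^2=\|D_+\|^2$, both $V+D_x$ and $V+D_s$ are positive definite. Also,

$$\|L\|\le\sqrt2\,\eta\|D_+\|\le0.1\|G\|,\qquad\|D_xD_s\|\le\tfrac12\|D_+\|^2\le0.07\|G\|.$$

Therefore

$$\|(V+D_x)(V+D_s)-\sigma I\|=\|D_+-G+L+D_xD_s\|\le0.56\|G\|<\sigma/20.$$

The new product $(X+\Delta X)(S+\Delta S)$ is similar to $\mu(V+D_x)(V+D_s)$. By (PDG), the new value of $\mu$ is $\sigma\mu$. The required inequality now follows because the Euclidean norm of the eigenvalues of a matrix is at most its Frobenius norm. $\square$

**Comparison with the MZ and MT families.** We next show that Propositions 4.1 and 4.2 cannot both be achieved within these families, with scalings depending on $(X,S)$.

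Their members have (PDG) [16, proof of Proposition 6.2] and are also defined for $\nu=0$. In that case $(-X/2,-S/2)\in\mathcal D$. For the MZ family this is clear, since the equation says that $P(\Delta XS+X\Delta S+XS)P^{-1}$ is skew-symmetric. For the MT family the equations are [16, (28)]

$$\Delta X=XNZ+ZNX,\qquad\Delta S+SZN+NZS=-S,$$

with $N\succ0$ given and $Z$ an auxiliary variable, and we may take $Z=-N^{-1}/4$.

**Proposition 4.4** *Suppose a direction is also defined for $\nu=0$, has (WDD) and (PDG) there, and satisfies $(-X/2,-S/2)\in\mathcal D(X,S,0)$ for all $X,S\succ0$. Let $(X_*,S_*)$ be strictly complementary, with both matrices nonzero. Then there are $c>0$ and positive definite pairs $(X_t,S_t)=(X_*,S_*)+O(t)$ such that, for small $t>0$, every element of $\mathcal D(X_t,S_t,0)$ satisfies*

$$\|(X_t+\Delta X-X_*,\ S_t+\Delta S-S_*)\|\ge ct.$$

**Proof:** The form $\Delta X\bullet\Delta S$ is negative definite on $\mathcal T$. Otherwise it would be positive definite there, by Lemma 2.1. By (PDG), it would then be positive definite on the $(d+1)$-dimensional span of $\mathcal T$ and $(X,S)$. This is impossible, since that span contains a nonzero pair $(Y,-Y)$.

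Hence $(\Delta X+X/2)\bullet(\Delta S+S/2)\le0$ on $\mathcal D(X,S,0)$. Using (PDG), we obtain

$$\Delta X\bullet\Delta S\le X\bullet S/4.\tag{14}$$

Choose unit vectors $u,w$ with $X_*u=\alpha u$ and $S_*w=\beta w$, where $\alpha,\beta>0$. Set

$$X_t:=X_*-\alpha uu^T+\alpha(u+tw)(u+tw)^T+t^3I,$$
$$S_t:=S_*-\beta ww^T+\beta(w+tu)(w+tu)^T+t^3I.$$

Then

$$X_t\bullet S_t=4\alpha\beta t^2+O(t^3),\qquad(X_t-X_*)\bullet(S_t-S_*)=2\alpha\beta t^2+O(t^3).$$

If a step lands within $ct$ of $(X_*,S_*)$, with $c\le1$, then

$$\Delta X\bullet\Delta S\ge(2\alpha\beta-\kappa'c)t^2-O(t^3),$$

where $\kappa'$ depends only on $\alpha$, $\beta$ and $n$. For small $c$ and $t$ this contradicts (14). $\square$

Thus, at any such solution, (12) fails for every member of the MZ or MT family that has (WDD). This includes the NT, Gu and Toh directions. The iterates used here are not required to be feasible or central, so the proposition does not exclude fast convergence of algorithms that control centrality.

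## 5 Properties that cannot be combined

**Scale invariance.** We start with the uniqueness of the NT direction.

**Proposition 5.1** *A direction with (ELP), (WDD), (PSI) and (PDS) is the NT direction.*

**Proof:** Both directions have (PSI), so it suffices to compare them at $X=S=V$ with $V$ diagonal. By (PDS), $\mathcal T$ is invariant under interchange of its two components. It is therefore the direct sum of its intersections with $\{(Y,Y)\}$ and $\{(Y,-Y)\}$.

The form $\Delta X\bullet\Delta S$ is positive definite on the first summand and negative definite on the second. The second contains $(I,-I)$ by (ELP), so the first is zero by Lemma 2.1. Hence $\mathcal T=\{(Y,-Y):Y\in\mathbb S\}$.

By (ELP), $(\nu V^{-1}-V,0)\in\mathcal D$. So $\mathcal D$ is given by $\Delta X+\Delta S=\nu V^{-1}-V$, which is the NT equation. $\square$

The next two results need neither (WDD) nor (PDS).

**Proposition 5.2** *Suppose a direction has (ELP) and (PSI), and let $(X_*,S_*)$ be strictly complementary with both matrices nonzero. Then $\mathcal T(X,S,\nu)$ has no limit as $(X,S,\nu)\to(X_*,S_*,0)$. In particular, (NAS) fails.*

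**Proof:** After a fixed scaling, we may assume that $X_*$ is a diagonal $0$-$1$ matrix whose first two diagonal entries are $1,0$, and that $S_*=I-X_*$. For $i\ge3$, put $(x_i,s_i):=(1,\epsilon)$ if $(X_*)_{ii}=1$, and $(x_i,s_i):=(\epsilon,1)$ otherwise. For $\alpha,\beta>0$, let $z_\epsilon(\alpha,\beta)$ be the pair

$$X=\mathrm{diag}(1,\epsilon\alpha,x_3,\dots,x_n),\qquad S=\mathrm{diag}(\epsilon\beta,1,s_3,\dots,s_n),$$

and take $\nu=\epsilon$. Each of these pairs tends to $(X_*,S_*)$ as $\epsilon\downarrow0$. If $\mathcal T$ had a limit, then by Lemma 2.3(b) the subspaces $\mathcal T_{12}$ would have a limit $\ell$ independent of $\alpha$ and $\beta$.

The pair $z_\epsilon(1,1)$ is obtained from $(\sqrt\epsilon I,\sqrt\epsilon I)$ by a diagonal scaling with $P_{11}P_{22}=1$. By Lemma 2.3(a) and (PSI), $\ell$ is the line spanned by $(1,-1)$.

On the other hand, scaling by

$$P=\begin{pmatrix}0&\epsilon^{-1/2}\\2\epsilon^{1/2}&0\end{pmatrix}\oplus I$$

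takes $z_\epsilon(1,4)$ to $z_\epsilon(4,1)$, and takes $(\xi E,\zeta E)$ to $(2\xi E,\zeta E/2)$. So $\ell$ is invariant under $(\xi,\zeta)\mapsto(2\xi,\zeta/2)$, a contradiction. $\square$

**Proposition 5.3** *Suppose a direction has (ELP) and (PSI), and fix $\nu>0$. There is no $\mathbb S$-valued $C^2$ map $\Theta$ on the positive definite pairs with $\ker\Theta'(X,S)=\mathcal T(X,S,\nu)$ everywhere. In particular, (SNS) fails.*

**Proof:** Suppose $\Theta$ exists. Then $\Theta'$ is surjective, so $\mathcal T$ is a $C^1$ function of $(X,S)$.

Let $V_t:=\mathrm{diag}(e^t,e^{-t},1,\dots,1)$. By Lemma 2.3(a), for small $t$ the subspace $\mathcal T(V_t,V_t,\nu)$ is a graph $\Delta X=-\mathcal G_t\Delta S$, with $\mathcal G_t$ of class $C^1$ and $\mathcal G_0=\mathcal I$. By Lemma 2.3(b), $\mathcal G_tE=\phi(t)E$ for a scalar $\phi(t)$. Interchanging the first two coordinates shows that $\phi$ is even. Thus $\phi(t)=1+o(t)$, and we can fix a small $t\ne0$ with

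$$\phi:=\phi(t)\notin\{e^{2t},e^{-2t}\}.\tag{15}$$

Write $V:=V_t$, and define

$$F(P):=\Theta(PVP^T,P^{-T}VP^{-1}),$$
$$\mathfrak h:=\ker F'(I)=\{K\in\mathbb R^{n\times n}:(KV+VK^T,\,-K^TV-VK)\in\mathcal T(V,V,\nu)\}.$$

We show that $\mathfrak h$ is closed under commutators; this is the integrability condition of Frobenius. If $K\in\mathfrak h$, then (PSI) gives $F'(P)[PK]=0$ for all nonsingular $P$. Differentiating at $P=I$ along $L\in\mathfrak h$ gives

$$F''(I)[L,K]+F'(I)[LK]=0.$$

Interchanging $K$ and $L$ and subtracting, we find $LK-KL\in\mathfrak h$.

By (ELP), $L:=e_1e_1^T$ lies in $\mathfrak h$. The matrix $K:=\alpha e_1e_2^T+\beta e_2e_1^T$ lies in $\mathfrak h$ iff

$$\alpha(e^{-t}-\phi e^t)+\beta(e^t-\phi e^{-t})=0.$$

Both coefficients are nonzero by (15). So there is a solution $(\alpha,\beta)$ for which $(\alpha,-\beta)$ is not a solution. But $LK-KL=\alpha e_1e_2^T-\beta e_2e_1^T$ lies in $\mathfrak h$, a contradiction. $\square$

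This proof uses neither the right-hand side nor smoothness at the boundary. For $C^2$ maps it therefore also excludes the semi-strong Newton system property of [16], in which the system need only be defined on the positive definite pairs.

**Newton systems.** We now show that a basic direction with (SNS) must behave like the AHO direction near the origin. Let $\mathcal T_{AHO}(X,S)$ denote the solution space of the homogeneous form of (3).

**Proposition 5.4** *Suppose a basic direction has (SNS). Then, for all $X,S\succ0$ and $\nu>0$,*

$$\lim_{t\downarrow0}\mathcal T(tX,tS,\nu)=\mathcal T_{AHO}(X,S).\tag{16}$$

*If, in addition, each $\Theta_\nu$ is real-analytic on the positive definite pairs and $\mathcal T(tX,tS,\nu)$ does not depend on $t>0$, then the direction is the AHO direction.*

**Proof:** Fix $\nu$ and write $\Theta:=\Theta_\nu$.

*Step 1: the values of $\Theta$ on commuting pairs.* For an orthogonal $Q$ and positive vectors $x,s$, let

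$$g(x,s):=\Theta(Q\,\mathrm{diag}(x)\,Q^T,\ Q\,\mathrm{diag}(s)\,Q^T).$$

By (ELP) and (QSI), $g'(x,s)(\Delta x,\Delta s)=-g(x,s)$ whenever $s_i\Delta x_i+x_i\Delta s_i=\nu-x_is_i$ for all $i$. Taking differences of such steps shows that $g'(x,s)$ annihilates each $(x_ie_i,-s_ie_i)$. Hence $g(x,s)=h(v)$ for a $C^2$ function $h$ of $v:=(x_is_i)_{i=1}^n$, and

$$h'(v)(v-\nu\mathbf 1)=h(v).$$

The function $f(\tau):=h(\nu\mathbf 1+\tau(v-\nu\mathbf 1))$ thus satisfies $\tau f'(\tau)=f(\tau)$ on $[0,1]$. So $f(\tau)=\tau f(1)$, and therefore $h(v)=f'(0)=h'(\nu\mathbf 1)(v-\nu\mathbf 1)$.

Define $\mathcal NY:=\nu^{-1/2}\,\Theta'(\sqrt\nu I,\sqrt\nu I)(Y,0)$. This operator does not depend on $Q$, and it is nonsingular by Lemma 2.3(a). We have shown that $\Theta(X,S)=\mathcal N(XS-\nu I)$ for commuting $X,S\succ0$. Hence $\Psi:=\mathcal N^{-1}\Theta+\nu I$ satisfies $\ker\Psi'=\mathcal T$ and

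$$\Psi(X,S)=XS\quad\text{for commuting }X,S\succ0.\tag{17}$$

*Step 2: expansion at the origin.* The commuting positive definite pairs form a cone that spans $\mathbb S\times\mathbb S$. By (17), $\Psi$ and $\Psi'$ therefore vanish at the origin.

Let $B$ be the quadratic term of the Taylor expansion of $\Psi$ there. Then $B(X,S)=XS$ for commuting positive definite pairs. On each subspace of simultaneously diagonal pairs this is a polynomial identity, so it holds for all commuting pairs. In particular $B(X,0)=B(0,S)=0$, so $B$ is bilinear, and $B(I,S)=S$.

Since $\Psi'(tX,tS)/t\to B'(X,S)$, we have

$$\mathcal T(tX,tS,\nu)\to\ker B'(X,S)\quad\text{whenever }B'(X,S)\text{ is surjective.}\tag{18}$$

*Step 3: $B$ commutes with orthogonal similarity.* Since $B(I,S)=S$, the map $(X,S)\mapsto(X,B(X,S))$ is a local diffeomorphism at $(I,I)$. We use the following consequence.

$(*)$ If $\Phi$ is $C^1$ near $(I,I)$, with $\Phi(I,S)=S$ and $\ker\Phi'=\ker B'$ there, then $\Phi=B$ near $(I,I)$.

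Indeed, in the local coordinates $(X,Y)$ with $Y=B(X,S)$, the map $\Phi$ is independent of $X$ and equals $Y$ when $X=I$.

For orthogonal $Q$, take $\Phi(X,S):=Q^TB(QXQ^T,QSQ^T)Q$. By (QSI) and (18), it satisfies the hypotheses of $(*)$. As both maps are polynomial, $\Phi=B$ everywhere.

*Step 4: $B(X,S)=X\circ S$.* The difference $\Gamma(X,S):=B(X,S)-X\circ S$ is bilinear, commutes with orthogonal similarity, and vanishes on commuting pairs.

Let $X$ be diagonal. By (5), $\Pi\Gamma(X,E)=\Gamma(X,E)$, so $\Gamma(X,E)=\gamma(X)E$ with $\gamma$ linear. If $X_{11}=X_{22}$, then $X$ commutes with $E$ and $\gamma(X)=0$. So $\gamma(X)$ is a fixed multiple of $X_{11}-X_{22}$. But interchanging the first two coordinates fixes $E$, so it leaves $\gamma$ unchanged. Hence $\gamma=0$.

Permuting coordinates and using linearity, we get $\Gamma(X,S)=0$ for all diagonal $X$ and all $S$. By orthogonal similarity, $\Gamma=0$. The derivative of $X\circ S$ is surjective at positive definite pairs, so (18) gives (16).

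*Step 5: uniqueness.* Under the additional hypotheses, (16) gives $\ker\Psi'=\ker B'$ at all positive definite pairs. By (17) and $(*)$, $\Psi=B$ near $(I,I)$. By analyticity this holds at all positive definite pairs. Thus $\Theta=\mathcal N(X\circ S-\nu I)$, whose Newton equation is (3). $\square$

That the AHO direction lacks (WDD) and (SYM) is known [16]. Because these failures survive small perturbations, they pass to every basic direction with (SNS).

**Proposition 5.5** *A basic direction with (SNS) has neither (WDD) nor (SYM).*

**Proof:** Let

$$X=\begin{pmatrix}2&3\\3&8\end{pmatrix},\quad S=\begin{pmatrix}2&-3\\-3&8\end{pmatrix},\quad\Delta X=\begin{pmatrix}12&8\\8&3\end{pmatrix},\quad\Delta S=\begin{pmatrix}12&-8\\-8&3\end{pmatrix}.$$

For $n>2$, append an identity block to $X$ and $S$, and a zero block to $\Delta X$ and $\Delta S$.

Direct calculation gives $S\Delta X+X\Delta S=0$, so $(\Delta X,\Delta S)\in\mathcal T_{AHO}(X,S)$. It also gives $\Delta X\bullet\Delta S=25>0$. The same subspace contains $(X,-S)$, on which the form is negative. By (16), the form is indefinite on $\mathcal T(tX,tS,\nu)$ for small $t$. So (WDD) fails, by Lemma 2.1.

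If (SYM) held, it would pass to the limit in (16). Then $\mathcal L_S^{-1}\mathcal L_X$ would be self-adjoint, so $\mathcal L_X$ and $\mathcal L_S$ would commute. However,

$$(\mathcal L_X\mathcal L_S-\mathcal L_S\mathcal L_X)Y=\tfrac14(KY-YK),\qquad K:=XS-SX.$$

Here $K$ is nonzero and skew-symmetric, so the right-hand side is nonzero when $Y$ is diagonal with distinct diagonal entries. $\square$

We can now assemble the main result.

**Proof of Theorem 2.1:** The NT and AHO directions are basic and have the properties in their rows, by [16, Propositions 6.1–6.4, 6.6, 6.7, 6.10 and 6.13] and Lemma 2.2. The L and LC directions are basic and have the properties in the third row, by Propositions 4.1 and 4.2.

Conversely, consider any basic direction.

- If it has (SNS), it lacks (PSI), (WDD) and (SYM), by Propositions 5.3 and 5.5. Its properties then lie in the second row.
- If it has (PSI), it lacks (NAS) and (SNS), by Propositions 5.2 and 5.3. Its properties then lie in the first row.
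- If it has neither, its properties lie in the third row.

Statements (a) and (b) follow from Propositions 5.1 and 5.4. $\square$

## 6 Concluding remarks

Among basic directions, the only conflicts between our seven properties are those of (PSI) with (NAS) and (SNS), and those of (SNS) with (WDD) and (SYM). Neither the NT nor the AHO direction can therefore gain one of these properties without losing another. The L and LC directions attain the one remaining maximal combination. Since the NT, AHO and LC directions agree on the central path, the theorem is unchanged if that agreement is also required.

Our classification does not include the semi-strong Newton system property of [16]. Proposition 5.3 shows that it conflicts with (PSI), but we have not determined all the combinations in which it occurs. Also, Proposition 5.5 concerns exact Newton steps, and it does not cover right-hand sides perturbed in a way that depends on the iterate.

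The two new directions have different practical merits. The L direction costs the same order of work as the standard ones, but we have proved no iteration bound for it. The LC direction has the short-step bound, but when $\chi>0$ we know no comparably cheap exact way to invert $\mathcal I-\mathcal K$. We have not tested either direction computationally.
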